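\documentclass[11pt,centertags,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\begin{center}
{\LARGE Exact exponent conditions for the modified Mann iteration in Hilbert spaces}\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\textbf{Abstract}: Algorithms for asymptotically nonexpansive mappings evaluate a power $T^{m_n}$ at step $n$. We determine which powers may be used. In Hilbert spaces, the iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^{m_n}x_n$ converges weakly to a fixed point, for every continuous total asymptotically nonexpansive mapping with a fixed point and summable errors, if and only if $\sum_n\alpha_n(1-\alpha_n)\sin^2(\pi m_n\theta)=\infty$ for all $\theta\in(0,1)$. The exponents and step sizes are arbitrary, and no compactness is assumed. Asymptotic regularity does not explain this convergence: we construct a nonexpansive mapping for which the condition holds and $\|x_n-Tx_n\|\geq1/2$ for all $n$. The method also treats commuting families and identifies all averages for which Baillon's ergodic theorem holds. For total asymptotically strict pseudo contractions, we characterize the exponents that admit a demiclosedness principle and apply the result to split equilibrium problems.

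\section{Introduction and Preliminaries}

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, the set of weak cluster points of $\{x_n\}$ by $\omega(x_n)$, and the unit circle by $\T$. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F(T)$ be the fixed point set of $T:C\to C$. The mapping $T$ is called: (i) nonexpansive if $\|Tx-Ty\|\leq\|x-y\|$; (ii) uniformly Lipschitzian if all its powers have a common Lipschitz constant $\Theta\geq1$; (iii) asymptotically nonexpansive \cite{GK} if $\|T^jx-T^jy\|\leq(1+\lambda_j)\|x-y\|$; (iv) total asymptotically nonexpansive \cite{ACZ} if
\[
\|T^jx-T^jy\|\leq\|x-y\|+\lambda_j\xi(\|x-y\|)+\mu_j;
\]
(v) a total asymptotically strict pseudo contraction (see \cite{G}) if, for some $k\in[0,1)$,
\[
\|T^jx-T^jy\|^2\leq\|x-y\|^2+k\|(I-T^j)x-(I-T^j)y\|^2+\lambda_j\xi(\|x-y\|)+\mu_j .
\]
Here $\lambda_j,\mu_j\to0$, and we impose the customary growth bound $\xi(t)\leq M(1+t)$. One inequality covers (i) and (iii)--(v). We say that $T$ is \emph{of type $(k,\kappa)$} if it is continuous and
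\begin{equation}
\|T^jx-T^jy\|^2\leq\|x-y\|^2+k\|(I-T^j)x-(I-T^j)y\|^2+\kappa_j(1+\|x-y\|^2) \label{type}
\end{equation}
for all $x,y\in C$ and $j\geq0$, where $\kappa_0=0$ and $0\leq\kappa_j\to0$. Continuous mappings in (iii)--(v) satisfy \eqref{type} with $\kappa_j=O(\lambda_j+\mu_j)$, and $k=0$ in (iii) and (iv).

Given bifunctions $f$ on $C\times C$ and $g$ on $Q\times Q$ and a bounded linear operator $A$, the split equilibrium problem asks for $x\in C$ with $f(x,\cdot)\geq0$ on $C$, $Ax\in Q$ and $g(Ax,\cdot)\geq0$ on $Q$. Ghaffar, Ullah, Khan and Mumtaz \cite{G} seek a common solution of $N$ such problems that is fixed by mappings $S_1,\dots,S_N$ of class (v). Their $n$-th step consists of a resolvent step, a Mann step with the power $S_{[n]}^n$, and a projection. Here $[n]\in\{1,\dots,N\}$ is the residue of $n$ modulo $N$.

\head{Remark 1.1.} The proof in \cite{G} passes from $\|x_n-S_{[n]}^nx_n\|\to0$ to $\|x_n-S_{[n]}x_n\|\to0$. For $N\geq2$ each mapping meets only one residue class of exponents, and both this step and \cite[Theorem 3.1]{G} fail. On the real line take zero bifunctions, $N=2$, $S_1=I$ and $S_2=-I$. Only even powers of $S_2$ occur, so the algorithm never moves, although $0$ is the only solution. This raises the question of which exponents lead to fixed points.

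\medskip
The basic case is the modified Mann iteration
\begin{equation}
x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^{m_n}x_n,\qquad \alpha_n\in[0,1],\quad m_n\in\mathbb N. \label{schu}
\end{equation}
In 1979, Reich \cite{Re}, building on Groetsch \cite{Gr}, proved weak convergence for nonexpansive $T$ when $m_n=1$ and $\sum\alpha_n(1-\alpha_n)=\infty$. In 1991, Schu \cite{Sc} treated asymptotically nonexpansive mappings with $m_n=n$ and $\alpha_n$ bounded away from $0$ and $1$; see also \cite{TX}, and \cite{KX} for $k>0$. In 1993, Bruck, Kuczumow and Reich \cite{BKR} allowed increasing exponents for which the set $\{n:m_{n+1}=m_n+1\}$ is quasi-periodic, that is, has bounded gaps. This hypothesis persists in later work such as \cite{Ko}. Most of these results hold in suitable Banach spaces. Their proofs establish $\|x_n-Tx_n\|\to0$ and then use demiclosedness.

We show that in Hilbert spaces the exact condition for mappings of type $(0,\kappa)$ is
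\begin{equation}
\sum_{n=1}^\infty\alpha_n(1-\alpha_n)\sin^2(\pi m_n\theta)=\infty\qquad\text{for every }\theta\in(0,1). \label{S}
\end{equation}
For constant steps, this is the condition in Cassels' theorem on sums of distinct integers \cite{Ca}. It makes quasi-periodicity unnecessary and admits, for example, the primes. Theorem 3.1 proves the criterion for arbitrary convex combinations of powers, and Theorem 3.4 extends it to commuting families. Theorem 3.5 gives the corresponding form of the nonlinear ergodic theorem. Theorem 3.6 shows that $\|x_n-Tx_n\|$ need not tend to zero under \eqref{S}, so the classical proof cannot be adapted. Instead, we attach a spectral measure to each weak cluster point and compare the iteration with a linear one.

An interposed resolvent step destroys the criterion (Example 3.7). For that situation, and for every $k<1$, Theorem 3.8 finds the exact arithmetic condition under which the inference of Remark 1.1 can be replaced by a valid one. Corollary 3.9 applies it to the problem of \cite{G}.

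\section{Preliminaries}

We begin with three standard facts.

\head{Lemma 2.1.} (i) If $a_n,v_n,e_n\geq0$, $a_{n+1}+v_n\leq(1+e_n)a_n$ and $\sum e_n<\infty$, then $\lim a_n$ exists and $\sum v_n<\infty$.

(ii) (Opial's argument \cite{Op}.) If $\lim\|x_n-p\|$ exists for every $p$ in a nonempty set $F$, then $F\cap\overline{\mathrm{co}}\,\omega(x_n)$ has at most one point. Indeed, for $p,p'\in F$ the functional $\langle\cdot,p-p'\rangle$ is constant on $\overline{\mathrm{co}}\,\omega(x_n)$.

(iii) (\cite{CH,BCGR}.) Let $f,g$ be monotone bifunctions on closed convex sets that vanish on the diagonal, are upper hemicontinuous in the first variable, and are convex and lower semicontinuous in the second. Let $T_\rho^f,T_\rho^g$ be their resolvents and let $0<\gamma<\|A\|^{-2}$. Then $R=T^f_\rho(I-\gamma A^*(I-T^g_\rho)A)$ is averaged. If the split equilibrium problem is solvable, its solution set is $F(R)$.

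\medskip
Up to Proposition 2.4, $S_1,\dots,S_N:C\to C$ are commuting mappings of type $(0,\kappa)$ whose common fixed point set $F$ is nonempty. The main case is $N=1$. For $m\in\mathbb N_0^N$ put $S^m=S_1^{m_1}\cdots S_N^{m_N}$ and $1+\kappa_m=\prod_r(1+\kappa_{m_r})$. Then
\begin{equation}
1+\|S^mx-S^my\|^2\leq(1+\kappa_m)(1+\|x-y\|^2). \label{mult}
\end{equation}
In particular, the orbit of a bounded set is bounded.

A Laurent polynomial $P(z)=\sum_j\nu_jz^j$ in $N$ variables is \emph{averaging} if $\nu_j\geq0$ and $\sum\nu_j=1$. Given averaging polynomials $W_n(z)=\sum_{m\in\mathbb N_0^N}c_{n,m}z^m$, we consider
\begin{equation}
x_{n+1}=\sum_mc_{n,m}S^mx_n,\qquad e_n=\sum_mc_{n,m}\kappa_m,\qquad v_n=\sum_mc_{n,m}\|S^mx_n-x_{n+1}\|^2. \label{iter}
\end{equation}
A \emph{comparison family} consists of functions $\Gamma_j(y)=\|y-q_j\|^2+b_j$ with $b_j\geq0$, indexed by $\mathbb N_0^N$ or $\mathbb Z^N$, such that
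\begin{equation}
\Gamma_{j+m}(S^my)\leq\Gamma_j(y)+\kappa_m(1+\Gamma_j(y))\qquad(y\in C,\ m\in\mathbb N_0^N). \label{comp}
\end{equation}
We write $q[P]=\sum\nu_jq_j$ and $\Gamma[P]=\sum\nu_j\Gamma_j$.

\head{Lemma 2.2.} For every comparison family and every averaging $P$ supported on its index set,
\[
\Gamma[W_nP](x_{n+1})\leq\Gamma[P](x_n)+e_n\big(1+\Gamma[P](x_n)\big)-v_n+2\sqrt{v_nw_n},
\]
where $w_n=\sum_mc_{n,m}\|q[z^mP]-q[W_nP]\|^2$.

\head{Proof.} We have $\Gamma[P](y)=\|y\|^2-2\langle y,q[P]\rangle+\beta[P]$ with $\beta$ linear in $P$. The points $x_{n+1}$ and $q[W_nP]$ are the means of $S^mx_n$ and $q[z^mP]$ with weights $c_{n,m}$. Hence
\begin{align*}
\Gamma[W_nP](x_{n+1})={}&\sum_mc_{n,m}\Gamma[z^mP](S^mx_n)-v_n\\
&+2\sum_mc_{n,m}\langle S^mx_n-x_{n+1},q[z^mP]-q[W_nP]\rangle .
\end{align*}
Apply \eqref{comp} to the first sum and the Cauchy--Schwarz inequality to the second. \hfill$\square$

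\head{Lemma 2.3.} For $j\in\mathbb Z^N$ and all $i$ large enough (depending on $j$), let $u^i_j$ be points of a bounded subset of $C$ with $S^mu_j^i=u^i_{j+m}$. Suppose that, as $i\to\infty$:

(a) $u_j^i\rightharpoonup q_j$;

(b) for each $p\in F$, $\|u_j^i-p\|^2$ has a limit $\ell(p)$ independent of $j$;

(c) $\|u^i_j-u^i_{j'}\|$ has a limit depending only on $j-j'$.

\noindent Then $\Gamma_j(y)=\lim_i\|u_j^i-y\|^2$ is a comparison family. Moreover, there are a point $p\in F\cap\overline{\mathrm{co}}\{q_j\}$ and a finite positive measure $\sigma$ on $\T^N\setminus\{1\}$ such that
\begin{gather}
\Gamma_j(y)=\ell(p)-2\langle q_j-p,y-p\rangle+\|y-p\|^2, \label{form}\\
\|q[P]-P(1)p\|^2\leq\int|P|^2\,d\sigma\quad\text{for all real Laurent polynomials }P. \label{dom}
\end{gather}

\head{Proof.} By (a) and (b), the limit $\Gamma_j(y)$ exists and \eqref{form} holds for every $p\in F$. Inequality \eqref{comp} follows from \eqref{mult}.

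Fix $p_0\in F$. By (b) and (c), $\lim_i\langle u^i_j-p_0,u^i_{j'}-p_0\rangle$ is a positive definite function of $j-j'$. The Herglotz--Bochner theorem represents it by a finite positive measure $\sigma_0$ on $\T^N$. Weak lower semicontinuity of the norm gives
\begin{equation}
\|q[P]-P(1)p_0\|^2\leq\int|P|^2\,d\sigma_0. \label{dom0}
\end{equation}
The polynomials $V_t=\prod_{r}\frac1t(1+z_r+\dots+z_r^{t-1})$ converge boundedly to the indicator of $\{1\}$. By \eqref{dom0}, $q[V_t]$ is a Cauchy sequence; let $p\in\overline{\mathrm{co}}\{q_j\}\subset C$ be its limit. Applying \eqref{dom0} to $P-P(1)V_t$ and letting $t\to\infty$ gives \eqref{dom}, with $\sigma$ the restriction of $\sigma_0$ to $\T^N\setminus\{1\}$.

It remains to prove $p\in F$. By \eqref{dom}, $q[z^mV_t]\to p$ for every $m$, and therefore
\[
\lim_t\Gamma[z^mV_t](y)=\|y-p\|^2+\ell(p_0)-\|p-p_0\|^2 .
\]
Averaging \eqref{comp} at $y=p$ with the coefficients of $V_t$ now yields $\|S^mp-p\|^2\leq\kappa_m(1+\ell(p_0))$. Thus $S_r^jp\to p$ as $j\to\infty$, and $S_rp=p$ by continuity. \hfill$\square$

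\head{Proposition 2.4.} Let $\{x_n\}$ be given by \eqref{iter} with $\sum e_n<\infty$.

(i) The limit $\ell(p)=\lim\|x_n-p\|^2$ exists for every $p\in F$, and $\sum v_n<\infty$.

(ii) Suppose that $\sum_n(1-|W_n(z)|^2)=\infty$ for all $z\in\T^N\setminus\{1\}$. Suppose also that
\begin{equation}
\|S^{a_n}x_n-x_n\|\to0 \label{per}
\end{equation}
for some $a_n\in\mathbb N^N$ all of whose coordinates tend to infinity. Then $\{x_n\}$ converges weakly to a point of $F$.

\head{Proof.} (i) Use Lemma 2.2 with $\Gamma_j(y)=\|y-p\|^2$, for which $w_n=0$, and then Lemma 2.1(i).

(ii) Let $x_{n_i}\rightharpoonup q$. By Lemma 2.1(ii) it suffices to prove $q\in F$. Write $a=a_{n_i}$ and put $u^i_j=S^{a+j}x_{n_i}$. After a diagonal extraction, $u^i_j\rightharpoonup q_j$, and all the sequences $\|u^i_j\|$ and $\|u^i_j-u^i_{j'}\|$ converge. Then $\|u^i_j-p\|$ also converges for every $p$. For fixed $j,h\in\mathbb Z^N$, \eqref{mult} and \eqref{per} give
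\[
\|S^{a+h}u^i_j-u^i_{j+h}\|=\|S^{a+j+h}S^ax_{n_i}-S^{a+j+h}x_{n_i}\|\to0 .
\]
Since $\kappa_{a+h}\to0$, it follows for $p\in F$ that
\[
\lim_i\|u^i_{j+h}-u^i_{j'+h}\|\leq\lim_i\|u^i_j-u^i_{j'}\|,\qquad\lim_i\|u^i_{j+h}-p\|\leq\lim_i\|u^i_j-p\| .
\]
We may replace $h$ by $-h$, so these are equalities. Also $u^i_0-x_{n_i}\to0$. Hence Lemma 2.3 applies, with $q_0=q$ and with $\ell$ as in (i). Let $\Gamma$, $p$ and $\sigma$ be given by that lemma.

Fix $l$, put $\Pi_l=1$ and $\Pi_{n+1}=W_n\Pi_n$, and use Lemma 2.2 with $P=\Pi_n$. By \eqref{dom},
\[
w_n\leq\int|\Pi_n|^2\sum_mc_{n,m}|z^m-W_n|^2\,d\sigma=\int\big(|\Pi_n|^2-|\Pi_{n+1}|^2\big)\,d\sigma .
\]
So $\sum_{n\geq l}w_n$ is at most the total mass $\|\sigma\|$. With $\beta=1+\sup_{j,n}\Gamma_j(x_n)<\infty$, summation gives
\begin{equation}
\Gamma[\Pi_n](x_n)\leq\Gamma_0(x_l)+\beta\sum_{r\geq l}e_r+2\Big(\|\sigma\|\sum_{r\geq l}v_r\Big)^{1/2}\qquad(n\geq l). \label{key}
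\end{equation}
The divergence hypothesis implies $\Pi_n(z)\to0$ for $z\neq1$, so $q[\Pi_n]\to p$ by \eqref{dom}. By \eqref{form}, the left side of \eqref{key} tends to $2\ell(p)$ as $n\to\infty$. Now let $l=n_i\to\infty$. The right side tends to $2\ell(p)-2\|q-p\|^2$. Therefore $q=p\in F$. \hfill$\square$

\medskip
The last lemma is a finite construction, used only for Theorem 3.6. The torus $G=\T^D$ acts on $E=\mathbb R\times\mathbb C^D$ by multiplying the complex coordinates.

\head{Lemma 2.5.} For every $\delta>0$ there are integers $D\geq1$, $B\geq2$ and $K=B^2$, points $y_n,y_n'\in E$ $(0\leq n\leq K)$ and elements $g_n\in G$ $(0\leq n<K)$ such that:

(i) $\|y_n'-gy_l'\|^2+6|n-l|B^{-3}\leq\|y_n-gy_l\|^2$ for all $n,l$ and all $g\in G$;

(ii) $\sum_{n<K}\big(\|y_n-g_ny_n'\|^2+\|y_{n+1}-\frac12(y_n+g_ny_n')\|\big)\leq\delta$;

(iii) $B\|y_0'-y_0\|\leq\delta$ and $y_K'=y_K\in\mathbb R\times\{0\}$.

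\head{Proof.} Take integers $R\geq3$ and $B\geq6R^3$, and set
\[
h=\frac1{RB},\qquad\varepsilon=\frac{R^2}{B^2},\qquad L=R^3B .
\]
Then $h\geq6\varepsilon$ and $h\varepsilon=h^2L/K=RB^{-3}$. Index the complex coordinates by $0\leq j\leq K+L$. For $j\in\mathbb Z$ let
\[
\psi(j)=\min\{\max\{j,0\},L\},\qquad\phi(j)=\varepsilon+(h-\varepsilon)1_{\{j\geq0\}}+\varepsilon\psi(j).
\]
Put $h_n=h(2-n/K)$ and $t_n=\sum_{0\leq r<n}h_r$. Define $y_K=y_K'=(t_K+4h,0)$ and, for $n<K$,
\[
y_n=(t_n,\phi(\cdot-n)),\qquad y_n'=y_n+(2h_n,-2\varepsilon1_{[n,n+L]}).
\]
Let $g_n$ change the sign of coordinate $n$.

For points with nonnegative coordinates,
\[
\|y-g\tilde y\|^2=\|y-\tilde y\|^2+\sum_jy(j)\tilde y(j)|1-g(j)|^2 .
\]
Since $0\leq y_n'(j)\leq y_n(j)$, it suffices to prove (i) for $g=1$ and $\tau=l-n>0$.

Suppose $l<K$. On passing to the primed points, the gap $t_l-t_n\geq h\tau$ shrinks by $2h\tau/K$. Its square thus drops by at least $2h^2\tau^2/K$. The difference $u$ of the complex parts becomes $u-w$, where $w=2\varepsilon(1_{[n,n+L]}-1_{[l,l+L]})$. With $\tau'=\min\{\tau,L+1\}$ we have $\|w\|^2=8\varepsilon^2\tau'$ and
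\[
\langle u,w\rangle=2\varepsilon\sum_{j=0}^L\big(2\phi(j)-\phi(j-\tau)-\phi(j+\tau)\big)=2\varepsilon(h-\varepsilon)\tau' .
\]
The terms containing $\psi$ cancel here because $\psi(j)+\psi(L-j)=L$. Hence $\|u\|^2-\|u-w\|^2=4\varepsilon(h-3\varepsilon)\tau'\geq2h\varepsilon\tau'$. Using this drop when $\tau\leq L$ and the previous one when $\tau>L$, we gain at least $2R\tau B^{-3}$.

If $l=K$, the real gap is at least $h\tau+4h$ and shrinks by $2h_n\in[2h,4h]$. Its square drops by at least $2h^2\tau\geq2R\tau B^{-3}$, and the complex part does not grow. This proves (i).

Next, $\frac12(y_n+g_ny_n')=(t_{n+1},\phi(\cdot-n-1))$. This is $y_{n+1}$ when $n<K-1$. For $n=K-1$, its squared distance from $y_K$ is at most $16h^2+K\varepsilon^2+(L+1)(h+\varepsilon L)^2$, which tends to $0$ as $B\to\infty$ with $R$ fixed. Finally, $\|y_n-g_ny_n'\|^2$ and $\|y_0'-y_0\|^2$ are at most
\[
20h^2+4\varepsilon^2L=(20R^{-2}+4R^7/B)/K .
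\]
Taking first $R$ and then $B$ large gives (ii) and (iii). \hfill$\square$

\section{Main results}

Our principal theorem concerns one mapping and arbitrary averages of its powers.

\head{Theorem 3.1.} Let $W_n(z)=\sum_{m\geq0}c_{n,m}z^m$ be averaging polynomials in one variable. The following are equivalent.

(a) $\sum_n(1-|W_n(z)|^2)=\infty$ for every $z\in\T\setminus\{1\}$.

(b) Whenever $T:C\to C$ is of type $(0,\kappa)$, $F(T)\neq\emptyset$ and $\sum_{n,m}c_{n,m}\kappa_m<\infty$, the iteration $x_{n+1}=\sum_mc_{n,m}T^mx_n$ converges weakly to a fixed point from every $x_1\in C$.

(c) Statement (b) holds for nonexpansive mappings of the Euclidean plane.

\head{Proof.} (a)$\Rightarrow$(b). By Proposition 2.4, only \eqref{per} has to be verified. All the points $T^jx_n$ lie in a set of finite diameter $\Delta$. Let $J_n,J_n'$ $(n\geq1)$ be independent random variables, both taking the value $m$ with probability $c_{n,m}$. Put $\pi_n=\mathbb P(J_n\neq J_n')$. Since
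\[
1-|W_n(e^{\ii t})|^2=\mathbb E\big(1-\cos((J_n-J_n')t)\big)\leq2\pi_n,
\]
condition (a) gives $\sum\pi_n=\infty$.

Fix $A\in\mathbb N$ and choose $R$ so large that
\[
\Phi(R):=\frac1{2\pi}\int_0^{2\pi}e^{-R(1-\cos t)}\,dt<\frac1{2(2A+1)}.
\]
For large $n$ choose $l=l(n)$ such that $\rho=\sum_{l\leq r<n}\pi_r$ lies in $[R,R+1]$. Then $l(n)\to\infty$. Let $Z=\sum_{l\leq r<n}J_r$, and define $Z'$ in the same way.

We first show that $Z-Z'$ is spread out, following Esseen's proof of the Kolmogorov--Rogozin inequality \cite{Es}. The numbers $\rho_a=\sum_{l\leq r<n}\mathbb P(J_r-J_r'=a)$, $a\neq0$, have sum $\rho$. Fourier inversion and Jensen's inequality give, for every integer $s$,
\begin{align*}
\mathbb P(Z-Z'=s)&\leq\frac1{2\pi}\int_0^{2\pi}\prod_{l\leq r<n}|W_r(e^{\ii t})|^2\,dt\\
&\leq\frac1{2\pi}\int_0^{2\pi}\exp\Big(-\sum_{a\neq0}\rho_a(1-\cos at)\Big)dt\leq\Phi(\rho)\leq\Phi(R).
\end{align*}
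Thus $\mathbb P(|Z-Z'|>A)>1/2$.

Now apply Lemma 2.2 at the steps $l\leq r<n$, with $\Gamma_j(y)=\|y-T^jx_l\|^2$ and $P=W_l\cdots W_{r-1}$. Here
\[
w_r=\tfrac12\mathbb E\|q[z^{J_r}P]-q[z^{J_r'}P]\|^2\leq\Delta^2\pi_r .
\]
Since $\Gamma_0(x_l)=0$, we obtain
\[
\mathbb E\|x_n-T^Zx_l\|^2\leq(1+\Delta^2)\sum_{r\geq l}e_r+2\Delta\Big((R+1)\sum_{r\geq l}v_r\Big)^{1/2}=:\delta_n^2\to0 .
\]
The same bound holds for $Z'$. Consequently there are $s\geq0$ and $a>A$ such that both $T^sx_l$ and $T^{s+a}x_l$ lie within $2\delta_n$ of $x_n$. By \eqref{mult},
\[
\|T^ax_n-x_n\|\leq\|T^ax_n-T^aT^sx_l\|+2\delta_n\leq\big(4\delta_n^2+(1+\Delta^2)\kappa_a\big)^{1/2}+2\delta_n .
\]
Hence $\limsup_n\inf_{a>A}\|T^ax_n-x_n\|^2\leq(1+\Delta^2)\sup_{a>A}\kappa_a$. Letting $A$ increase slowly with $n$ proves \eqref{per}.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose that the series converges at some $\zeta\neq1$. Choose $l$ with $\prod_{n\geq l}|W_n(\zeta)|>0$, and then $r\in(0,1)$ with $\lambda=\prod_{n<l}W_n(r\zeta)\neq0$. On $\mathbb C$ define
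\[
Tx=\zeta\big(rx+(1-r)P_{\mathbb D}x\big),
\]
where $P_{\mathbb D}$ is the projection onto the closed unit disc. This mapping is nonexpansive and $F(T)=\{0\}$. The point $x_l$ depends continuously on $x_1$ and vanishes for $x_1=0$. Also $x_l-\lambda x_1$ is a bounded function of $x_1$. So $|x_l|=1$ for some $x_1$. On the disc $T$ is multiplication by $\zeta$, and hence $|x_n|=\prod_{l\leq j<n}|W_j(\zeta)|\not\to0$. \hfill$\square$

\head{Corollary 3.2.} Let $\alpha_n\in[0,1]$ and $m_n\in\mathbb N$ be arbitrary. Condition \eqref{S} is necessary and sufficient for \eqref{schu} to converge weakly to a fixed point, from every starting point, for every $T$ of type $(0,\kappa)$ with $F(T)\neq\emptyset$ and $\sum\alpha_n\kappa_{m_n}<\infty$.

\head{Proof.} If $W_n(z)=1-\alpha_n+\alpha_nz^{m_n}$, then $1-|W_n(e^{2\pi\ii\theta})|^2=4\alpha_n(1-\alpha_n)\sin^2(\pi m_n\theta)$. \hfill$\square$

\head{Remark 3.3.} In (i)--(iii), let $\alpha_n$ be bounded away from $0$ and $1$.

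(i) Condition \eqref{S} holds if, for infinitely many $m$, both $m$ and $m+1$ occur as exponents. This follows from $|\sin\pi\theta|\leq|\sin\pi m\theta|+|\sin\pi(m+1)\theta|$. Thus in Hilbert spaces the quasi-periodic set of \cite{BKR} need only be infinite, and the exponents need not increase.

(ii) It holds if $m_n$ is the $n$-th prime. This is clear for rational $\theta$ and follows from Vinogradov's equidistribution theorem for irrational $\theta$.

(iii) For $m_{n+1}=\lceil n^\beta\rceil m_n+1$ with $\beta>0$, it holds exactly when $\beta\leq1/2$. Indeed, $s_n=|\sin\pi m_n\theta|$ satisfies $s_n+s_{n+1}\geq|\sin\pi\theta|/\lceil n^\beta\rceil$, which gives sufficiency. For the converse we use a classical construction (compare \cite{ET}). Take $l$ large and $\theta_l=\lfloor m_l/2\rfloor/m_l$, and let $\theta_{n+1}$ be a multiple of $1/m_{n+1}$ nearest to $\theta_n$. The limit $\theta\in(0,1)$ satisfies $|\theta-\theta_n|\leq1/m_{n+1}$, so $s_n\leq\pi n^{-\beta}$ for $n\geq l$.

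(iv) For Schu's exponents $m_n=n$, Abel summation shows that \eqref{S} holds whenever $\alpha_n(1-\alpha_n)$ is nonincreasing and has infinite sum. In particular, $\alpha_n=1/(n+1)$ is allowed.

\head{Theorem 3.4.} Let $0<a\leq\alpha_n\leq b<1$. The cyclic iteration
\[
x_{n+1}=(1-\alpha_n)x_n+\alpha_nS_{[n]}^{m_n}x_n
\]
converges weakly to a common fixed point, for every $x_1$ and all commuting $S_1,\dots,S_N$ of type $(0,\kappa)$ with $F\neq\emptyset$ and $\sum\kappa_{m_n}<\infty$, if and only if
\[
\sum_{[n]=r}\sin^2(\pi m_n\theta)=\infty\qquad\text{for all }1\leq r\leq N\text{ and }\theta\in(0,1).
\]

\head{Proof.} For necessity, let all the mappings but one be the identity and use Theorem 3.1.

For sufficiency, the divergence hypothesis of Proposition 2.4(ii) holds because every $z\neq1$ has a coordinate different from $1$. Part (i) of that proposition gives $\|x_n-S_{[n]}^{m_n}x_n\|\to0$, and so $x_{n+1}-x_n\to0$. Since $\kappa_{m_n}\to0$, \eqref{mult} shows that $y_n-x_n\to0$ implies $S_{[n+s]}^{m_{n+s}}y_n-x_n\to0$ for each fixed $s$. Let $d_n\in\mathbb N^N$ have coordinate $[n+s]$ equal to $m_{n+s}$, for $0\leq s<N$. Then $\|S^{td_n}x_n-x_n\|\to0$ for every fixed $t\in\mathbb N$. Letting $t$ increase slowly with $n$ gives \eqref{per}. \hfill$\square$

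\medskip
One may also average the powers at a single point. Baillon \cite{Ba} proved that the Ces\`aro means of a bounded nonexpansive orbit converge weakly to a fixed point. Bruck \cite{Br} proved this for all strongly regular summation methods, for which $\sum_m|c_{n,m+1}-c_{n,m}|\to0$. For unitary operators, the exact condition for convergence to a fixed point is a Fourier condition; see Blum and Eisenberg \cite{BE}. It remains exact in the nonlinear case.

\head{Theorem 3.5.} Let $W_n$ be as in Theorem 3.1. The means $\bar y_n=\sum_mc_{n,m}T^mx$ converge weakly to a fixed point, for every $x\in C$ and every $T$ of type $(0,\kappa)$ with $F(T)\neq\emptyset$, if and only if $W_n(z)\to0$ for all $z\in\T\setminus\{1\}$.

\head{Proof.} Plane rotations give necessity. For sufficiency put $y_j=T^jx$. By \eqref{mult}, $\limsup_j\|y_{j+h}-y_j\|\leq\|y_{i+h}-y_i\|$ for every $i$. So $\lim_j\|y_{j+h}-y_j\|$ exists. In the same way $\ell(p)=\lim\|y_j-p\|^2$ exists for $p\in F(T)$.

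Let $q\in\omega(y_j)$. Lemma 2.3 applies to $u^i_h=y_{j_i+h}$ along a suitable subsequence with $q_0=q$, and provides $\Gamma$, $\sigma$ and $p$. By Lemma 2.1(ii), $p$ does not depend on $q$. For $t\geq m$, \eqref{comp} gives $\Gamma_{t-m}(y_t)\leq\Gamma_0(y_m)+O(\kappa_{t-m})$. Average this with the weights $c_{n,m}$, use \eqref{form} and \eqref{dom} with $P(z)=z^tW_n(1/z)$, and let $t\to\infty$. The result is
\[
2\ell(p)-2\sqrt{\ell(p)}\,\|W_n\|_{L^2(\sigma)}\leq\ell(p)-2\langle q-p,\bar y_n-p\rangle+\sum_mc_{n,m}\|y_m-p\|^2 .
\]
By dominated convergence, $\|W_n\|_{L^2(\sigma)}\to0$, and each Fourier coefficient $c_{n,m}$ tends to $0$ as $n\to\infty$. Hence every $\bar q\in\omega(\bar y_n)$ satisfies $\langle q-p,\bar q-p\rangle\leq0$ for all $q\in\omega(y_j)$. Using $c_{n,m}\to0$ once more,
\[
\|\bar q-p\|^2\leq\limsup_j\langle y_j-p,\bar q-p\rangle=\max_{q\in\omega(y_j)}\langle q-p,\bar q-p\rangle\leq0 .
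\]
Thus $\bar y_n\rightharpoonup p$. \hfill$\square$

\medskip
For example, the means $\frac1n\sum_{j\leq n}T^{\lfloor j^{3/2}\rfloor}x$ satisfy this condition \cite{BKQW} but are not strongly regular.

We now show that Corollary 3.2 cannot be proved through asymptotic regularity. The device of prescribing a mapping on a countable set and extending it by Kirszbraun's theorem goes back to Genel and Lindenstrauss \cite{GL}; see also \cite{BT}.

\head{Theorem 3.6.} There are a nonexpansive self-mapping $T$ of the closed unit ball of a separable Hilbert space, a point $x_1$, and exponents $m_n\to\infty$ satisfying \eqref{S} with $\alpha_n=1/2$, such that the iterates \eqref{schu} satisfy $\|x_n-Tx_n\|\geq1/2$ for all $n$.

\head{Proof.} The iterates will have a component that $T$ rotates through an angle in $[2,3]$. Stage $i$ of the iteration alters this angle slightly, so that $T^{a_i}$ almost fixes the iterate before the stage and $T^{a_i+1}$ almost fixes it afterwards. The gain in Lemma 2.5(i) compensates for the change of angle.

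\emph{Step 1: the blocks.} For $i\geq1$ take $E_i,G_i,B_i,K_i,y_{i,n},y_{i,n}',g_{i,n}$ from Lemma 2.5 with $\delta_i=2^{-i-4}$, and put $\eta_i=\delta_i/K_i$. Integers $M_i$ and elements $U_i\in G_i$ will be chosen in Step 2; put $a_i=B_iM_i$. Let $\iota y=M_i^{-1/2}(y,\dots,y)\in E_i^{M_i}$. For $0\leq s\leq M_i$ define
\[
Y_i(n,s)=M_i^{-1/2}\big(\underbrace{U_i^sy_{i,n}',\dots,U_i^sy_{i,n}'}_{s},\underbrace{U_i^sy_{i,n},\dots,U_i^sy_{i,n}}_{M_i-s}\big).
\]
The point $Y_i(K_i,s)$ is independent of $s$, and we use this notation for all $s\geq0$. Passing from $s$ to $s+1$ primes the last entry, moves it to the front and applies $U_i$ to all entries. Lemma 2.5(i) therefore gives, whenever the terms are defined,
\begin{equation}
\|Y_i(n,s+1)-Y_i(l,t+1)\|^2+\frac{6|n-l|}{B_i^3M_i}\leq\|Y_i(n,s)-Y_i(l,t)\|^2. \label{slack}
\end{equation}
Define rational numbers by
\[
\theta_1=3,\qquad\theta_{i,n}=\theta_i\Big(1-\frac n{B_i^3M_i}\Big),\qquad\theta_{i+1}=\theta_{i,K_i}=\theta_i\Big(1-\frac1{a_i}\Big).
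\]

\emph{Step 2: the parameters.} We choose $U_i$ and $M_i$ inductively so that:

(P1) if $i\geq2$, then $M_i>a_{i-1}$ and $\|Y_i(0,s)-Y_i(0,0)\|\leq2^{-i}\min_{r<i}\eta_r$ for $s\leq a_{i-1}+1$;

(P2) $3/M_i\leq\eta_i$ and $|e^{\ii M_i\theta_i}-1|+\|Y_i(0,M_i)-\iota y_{i,0}'\|\leq\eta_i$;

(P3) for each $n<K_i$ there is an integer $s_{i,n}\in[M_i/2,M_i]$ with
\[
|e^{\ii s_{i,n}\theta_{i,n}}-1|+\|Y_i(n,s_{i,n})-\iota g_{i,n}y_{i,n}'\|\leq\eta_i .
\]

The number $\theta_i/\pi$ is irrational. By Kronecker's theorem we can choose $U_i$ so that the powers of $\gamma=(e^{\ii\theta_i},U_i)$ are dense in $\T\times G_i$. We also take $U_i$ so close to $1$ that $\|U_i^sy_{i,0}-y_{i,0}\|$ is less than half the bound in (P1), for the values of $s$ occurring there. Next choose integers $d_n\geq0$ with
\[
|e^{-\ii d_n\theta_i}-e^{\ii n\theta_i/B_i^3}|+\|U_i^{-d_n}y_{i,n}'-g_{i,n}y_{i,n}'\|<\eta_i .
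\]
Put $s_{i,n}=M_i-d_n$, and let $M_i\to\infty$ through values for which $\gamma^{M_i}\to1$. The number of primed entries in (P1) and the number of unprimed entries in (P3) stay bounded, so these entries contribute $O(M_i^{-1/2})$. Moreover $s_{i,n}\theta_{i,n}=(M_i-d_n)\theta_i-n\theta_i/B_i^3+O(1/M_i)$. Thus (P1)--(P3) hold for a large $M_i$. By (P2), all $\theta_{i,n}$ lie in $[2,3]$.

\emph{Step 3: the mapping.} For $n<K_i$ and $0\leq s\leq M_i$, define a point of $\mathcal H=\mathbb C\oplus\bigoplus_rE_r^{M_r}$ by
\[
X(i,n,s)=\Big(e^{\ii s\theta_{i,n}},\big(Y_r(n_r,s)-Y_r(0,0)\big)_{r\geq1}\Big),
\]
where $n_r=K_r$ for $r<i$, $n_i=n$, and $n_r=0$ for $r>i$. By (P1), the blocks with $r>i$ have total norm at most $\eta_i$. Observe that
\[
\theta_{i,n}=3-\sum_r\frac{\theta_rn_r}{B_r^3M_r}.
\]
Take two points $X(i,n,s)$ and $X(i',l,t)$ with $s<M_i$ and $t<M_{i'}$, and increase $s$ and $t$ by one. The squared distance between their first coordinates grows by at most
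\[
2|\theta_{i,n}-\theta_{i',l}|\leq\sum_r\frac{6|n_r-l_r|}{B_r^3M_r}.
\]
By \eqref{slack}, the rule $X(i,n,s)\mapsto X(i,n,s+1)$ is therefore well defined and nonexpansive.

The Gaussian kernel is positive definite \cite{Sb}. So there is a map $\Psi$ from $\mathcal H$ to the unit sphere of a separable Hilbert space with $\langle\Psi u,\Psi v\rangle=e^{-\|u-v\|^2/2}$. With $d=\|u-v\|$,
\begin{equation}
\begin{gathered}
\|\Psi u-\Psi v\|^2=2-2e^{-d^2/2}\leq d^2,\\
\Big\|\Psi\Big(\frac{u+v}2\Big)-\frac{\Psi u+\Psi v}2\Big\|^2=\frac32+\frac12e^{-d^2/2}-2e^{-d^2/8}\leq\frac{d^4}{16}.
\end{gathered}\label{gauss}
\end{equation}
The first expression increases with $d$, so $\Psi X(i,n,s)\mapsto\Psi X(i,n,s+1)$ is also nonexpansive. Extend it by Kirszbraun's theorem and compose with the projection onto the unit ball. The resulting mapping $T$ satisfies $T^s\Psi X(i,n,0)=\Psi X(i,n,s)$ for $s\leq M_i$.

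\emph{Step 4: the iteration.} Define an affine isometry $\Lambda_i:E_i\to\mathcal H$ by letting $\Lambda_iy$ be $X(i,0,0)$ with its $i$-th block replaced by $\iota(y-y_{i,0})$. Then $\Lambda_iy_{i,n}=X(i,n,0)$ for $n<K_i$, and $\Lambda_iy_{i,K_i}=X(i+1,0,0)$. From (P1)--(P3) and the identity $(a_i+1)\theta_{i+1}=a_i\theta_i-\theta_i/a_i$ we get
\begin{gather*}
\|X(i,0,M_i)-\Lambda_iy_{i,0}'\|\leq2\eta_i,\qquad\|X(i,n,s_{i,n})-\Lambda_ig_{i,n}y_{i,n}'\|\leq2\eta_i,\\
\|X(i+1,0,a_i+1)-X(i+1,0,0)\|\leq(B_i+2)\eta_i .
\end{gather*}
Put $z_{i,n}=\Psi\Lambda_iy_{i,n}$, so that $z_{i,K_i}=z_{i+1,0}$, and put $A_m=\frac12(I+T^m)$. Lemma 2.5(ii), (iii) and \eqref{gauss} give
\begin{gather*}
\|A_{a_i}z_{i,0}-z_{i,0}\|\leq\tfrac12B_i\|T^{M_i}z_{i,0}-z_{i,0}\|\leq\delta_i,\\
\sum_{n<K_i}\|A_{s_{i,n}}z_{i,n}-z_{i,n+1}\|\leq2\delta_i,\qquad\|A_{a_i+1}z_{i+1,0}-z_{i+1,0}\|\leq\delta_i .
\end{gather*}
Start at $x_1=z_{1,0}$ and, for $i=1,2,\dots$ in turn, use the exponents
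\[
a_i,\quad s_{i,0},\ \dots,\ s_{i,K_i-1},\quad a_i+1 .
\]
They tend to infinity, and they satisfy \eqref{S} by Remark 3.3(i). Each $A_m$ is nonexpansive, so every iterate lies within $\sum4\delta_i=1/4$ of some $z_{i,n}$ with $n<K_i$. Since $|e^{\ii\theta_{i,n}}-1|^2\geq2$, we have $\|Tz_{i,n}-z_{i,n}\|^2\geq2-2/e>1$. Hence every iterate has residual at least $1/2$. \hfill$\square$

\medskip
We return to the setting of \cite{G}, where other steps are inserted between the Mann steps.

\head{Example 3.7.} Theorem 3.4 fails without commutativity. On $\mathbb C^2$ let $S_1=\mathrm{diag}(\zeta_1,\zeta_2)$, where the powers of $(\zeta_1,\zeta_2)$ are dense in $\T^2$. Let
\[
Q=\{(s+\ii u/\sqrt2,\ t-\ii u/\sqrt2):s,t,u\in\mathbb R\},\qquad S_2=2P_Q-I .
\]
Use $\alpha_n=1/2$, and always use the exponent $1$ for $S_2$. The step belonging to $S_2$ is then $P_Q$, the resolvent of the zero bifunction on $Q$. The only common fixed point is $0$.

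For $D=\mathrm{diag}(e^{\ii\varphi},1)$, the map $\frac12P_Q(I+D)$ acts on $Q$ as a rotation of the $(s,u)$-plane through $\varphi/\sqrt8$, up to an error $O(\varphi^2)$. Its $K$-th power with $\varphi=\pm\sqrt2\pi/K$ thus tends to a quarter turn. The choice $D=\mathrm{diag}(1,e^{\ii\varphi})$ does the same in the $(t,u)$-plane. Powers of $S_1$ approximate every such $D$. So finitely many exponents carry $(1,0)$ to $(0,1)$, or back, with arbitrarily small error.

Make infinitely many round trips. In each one, choose $m$ with $\zeta_1^m$ and $\zeta_2^{m+1}$ close to $1$, and insert the exponent $m$ at $(1,0)$ and the exponent $m+1$ at $(0,1)$. The series in Theorem 3.4 then diverge. If the errors have sum less than $1/2$, then $x_n\not\to0$.

\medskip
For such algorithms one needs a principle that does not depend on how the sequence was generated. The next theorem shows exactly when there is one.

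\head{Theorem 3.8.} For positive integers $m_n$ the following are equivalent.

(a) If $T$ is uniformly Lipschitzian of type $(k,\kappa)$ and $\{x_n\}\subset C$ is bounded, with $x_{n+1}-x_n\to0$ and $x_n-T^{m_n}x_n\to0$, then $\omega(x_n)\subset F(T)$.

(b) Statement (a) holds for plane rotations.

(c) There is $L$ such that, for all large $n$, $\gcd(m_n,\dots,m_{n+L})=1$ and
\[
1\leq\sum_{s=0}^Lc_sm_{n+s}\leq L
\]
for some integers $c_s$ with $|c_s|\leq L$, which may depend on $n$.

\head{Proof.} (c)$\Rightarrow$(a). Put $D_n(a)=\|x_n-T^ax_n\|$. Then $D_n(a\pm a')\leq D_n(a)+\Theta D_n(a')$ whenever the arguments are nonnegative. Also $D_n(m_{n+s})\to0$ for each fixed $s$.

Let $x_{n_i}\rightharpoonup q$. After passing to a subsequence, the sum in (c) has a constant value $b$, and each $m_{n_i+s}$ with $s\leq L$ has a constant residue $r_s$ modulo $b$. We have $D_{n_i}(b)\to0$.

Suppose that $D_{n_i}(j_i)\to0$ and that $T^{j_i}q=y$ for all $i$. Then $\|T^{j_i}x_{n_i}-y\|^2=\|x_{n_i}-q\|^2+\|q-y\|^2+o(1)$. With $\beta=1+\sup_n\|x_n-q\|^2$, inequality \eqref{type} gives
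\[
(1-k)\|q-y\|^2\leq\beta\limsup_i\kappa_{j_i}.
\]
The choice $j_i=tb$ shows that $T^{tb}q\to q$ as $t\to\infty$, whence $T^bq=q$. The choice $j_i=m_{n_i+s}+tb$, followed by $t\to\infty$, then shows that $T^{r_s}q=q$. The least period of $q$ divides $b$ and every $r_s$, hence every $m_{n_i+s}$. It is therefore $1$.

(a)$\Rightarrow$(b) is immediate.

(b)$\Rightarrow$(c). Consider the increasing closed sets
\[
Z_L=\Big\{z\in\T:\max_{0\leq s\leq L}|z^{m_{n+s}}-1|\geq1/L\text{ for all }n\geq L\Big\}.
\]
They cover $\T\setminus\{1\}$. Indeed, if $z$ lies in none of them, there are disjoint windows $[n,n+L]$, with $L\to\infty$, on which $|z^{m_{n+s}}-1|<1/L$. Put $x_{n+s}=\sin(\pi s/L)$ on these windows and $0$ elsewhere. This sequence satisfies the hypotheses of (a) for the rotation by $z$ and has $1$ as a cluster point. So $z=1$.

By Baire's theorem some $Z_L$ contains an arc. Integrals below use normalized Haar measure. Choose a continuous $f\geq0$ supported in this arc, with $\int f=1$. Choose a continuous $g\geq0$ on $\T^{L+1}$ that equals $1$ near the identity and vanishes where $\max_s|w_s-1|\geq1/L$. Put $g_n(z)=g(z^{m_n},\dots,z^{m_{n+L}})$. Then $fg_n=0$ for $n\geq L$.

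Cover $\T^{L+1}$ by $M$ sufficiently small cells. The preimage of one of them under $z\mapsto(z^{m_{n+s}})_s$ has measure at least $1/M$, and $g_n=1$ on a translate of this preimage. Thus
\[
\int(1-f)g_n\geq1/M\qquad(n\geq L).
\]
Approximate $1-f$ and $g$ uniformly by fixed trigonometric polynomials, the first without constant term, so that the integral remains nonzero for all $n\geq L$. Then some frequency $b\neq0$ of the first and some frequency $(c_s)$ of the second satisfy $b+\sum_sc_sm_{n+s}=0$. Up to a change of sign, this is the relation in (c), with a bound $L'$ independent of $n$.

A prime dividing $m_n,\dots,m_{n+L}$ is now at most $L'$. Choose $L''\geq\max\{L,L'\}$ such that $Z_{L''}$ contains $e^{2\pi\ii/p}$ for all primes $p\leq L'$. Then (c) holds with $L''$. \hfill$\square$

\head{Corollary 3.9.} Let $R_1,\dots,R_N$ be the mappings of Lemma 2.1(iii) for $N$ split equilibrium problems on $C$. Let $S_1,\dots,S_N$ be uniformly Lipschitzian of type $(k,\kappa)$, not necessarily commuting. Suppose that the set $\mathbb F$ of common solutions fixed by every $S_r$ is nonempty. Assume:

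(C1) $0<a\leq\alpha_n\leq b<1-k$ and $\sum\kappa_{m_n}<\infty$;

(C2) for each $r$, the sequence $\{m_{tN+r}\}_t$ satisfies Theorem 3.8(c).

\noindent Then the sequence defined by $x_1\in C$ and
\[
u_n=R_{[n]}x_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nS_{[n]}^{m_n}u_n
\]
converges weakly to a point of $\mathbb F$.

\head{Proof.} Averagedness, \eqref{type} and (C1) give $c>0$ such that, for $p\in\mathbb F$,
\[
1+\|x_{n+1}-p\|^2+c\|x_n-u_n\|^2+c\|u_n-S_{[n]}^{m_n}u_n\|^2\leq(1+\kappa_{m_n})(1+\|x_n-p\|^2).
\]
By Lemma 2.1(i), $\lim\|x_n-p\|$ exists, both residuals tend to zero, and $x_{n+1}-x_n\to0$. So every $q\in\omega(x_n)$ is a weak cluster point of $\{x_{tN+r}\}_t$ and of $\{u_{tN+r}\}_t$ for each $r$. Theorem 3.8 gives $S_rq=q$. The same theorem with all exponents equal to $1$ gives $R_rq=q$. Lemma 2.1(ii) finishes the proof. \hfill$\square$

\head{Remark 3.10.} The exponents $tN+r$ used for $S_r$ in \cite{G} satisfy Theorem 3.8(c) exactly when $\gcd(r,N)=1$. This fails for $r=N\geq2$.

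The primes satisfy \eqref{S} with constant steps in $(0,1)$, but they do not satisfy Theorem 3.8(c). Since $m_{n+L}/m_n\to1$, a relation as in (c) forces $\sum c_s=0$ for large $n$. By Shiu's theorem \cite{Sh}, infinitely often $L+1$ consecutive primes are all congruent to $1$ modulo $L+1$. The sum in (c) is then a multiple of $L+1$, which is impossible.

Theorems 3.1 and 3.4 are proved only for $k=0$. For $k>0$ and step sizes as in (C1), condition \eqref{S} remains necessary for the convergence of \eqref{schu}, and Theorem 3.8(c) is sufficient for uniformly Lipschitzian mappings. We do not know whether \eqref{S} suffices in that case.

\end{document}
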